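\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\minimize}{minimize}

\title{Up, Down, Up Again? The Price of Non-Monotone Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GradaGrad method lets coordinate-wise learning rates grow, and it keeps
AdaGrad's $1/\sqrt n$ rate by limiting their total growth to a constant. If the
rates may instead rise and fall $V$ times per coordinate on average, the standard
analysis loses a factor $V$ and is vacuous once $V\geq\sqrt n$. We determine the
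true loss on a fixed non-smooth convex objective. For $n$ steps in $d\geq4$
dimensions, with learning rates within a constant factor of the classical one, it
is
\[
\min\bigl\{V,\ \sqrt{dV},\ (nV)^{1/4}\bigr\}
\]
up to logarithms, and up to constants in the interior of the last two regimes.
A bounded budget is therefore necessary to guarantee the optimal rate, while any
budget $V=o(n)$ guarantees convergence. The upper bounds allow stochastic
gradients and arbitrary adaptive rules. The lower bound uses exact gradients and
a schedule fixed in advance.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper concerns the stochastic problem
\[
\minimize_{x\in\X}~f(x):=\E_\xi[f(x,\xi)],
\]
with convex, possibly non-smooth losses $f(\cdot,\xi)$ on $\R^d$, and the
preconditioned update
\begin{equation}\label{eq:update}
x_{k+1}=\mathrm{proj}_{\X}\bigl(x_k-A_{k+1}^{-1}g_k\bigr),
\qquad g_k=\nabla f(x_k,\xi_k).
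\end{equation}
We choose units in which $\X=[-1,1]^d$ and $\|\nabla f(x,\xi)\|_\infty\leq1$.
AdaGrad \citep{duchi} then has error $\bigO(d/\sqrt n)$ after $n$ steps, using
learning rates that never increase.

\citet{gradagrad} showed that some increase is harmless. Their GradaGrad method
uses diagonal entries $A_{i,k}=\sqrt{\alpha_{i,k}}/\gamma_{i,k}$ and raises the
numerator $\gamma_{i,k}$ of the learning rate when consecutive gradients agree.
The numerator is capped and never lowered, so its total increase is bounded. They
list this one-way adjustment as a limitation, and in their Section~3 they name
the obstacle to freer sequences: the iterate-distance term of the regret bound,
which accumulates whenever the $A_k$ oscillate. Their analysis also shows that a
fixed objective satisfies inequalities that online losses do not. How much of the
obstacle is real when the objective is fixed?

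To isolate this question we freeze $\alpha_{i,k}$ at its worst-case order $n$,
and let the numerators move in both directions within a band and a budget:
\begin{equation}\label{eq:class}
A_{i,k}=\frac{\sqrt n}{\gamma_{i,k}},\qquad
\frac1\kappa\leq\gamma_{i,k}\leq\kappa,\qquad
\frac1d\,\E\sum_{i=1}^d\sum_{k=1}^{n-1}(\gamma_{i,k+1}-\gamma_{i,k})_+\leq V.
\end{equation}
Here $\kappa>1$ is a constant, and $\gamma_{i,k+1}$ may depend on the whole past,
including $g_k$. AdaGrad's numerators have $V=0$, GradaGrad's have $V=\bigO(1)$,
and unrestricted ones have $V=\bigO(n)$. Let $\mathcal E(n,d,V)$ be the supremum
of $\E[f(\bar x_n)-f_*]$ over all problems, starting points and rules obeying
\eqref{eq:class}, where $\bar x_n=\frac1n\sum_{k=0}^{n-1}x_k$.

\begin{thm}\label{thm:main}
Let $d\geq4$, $n\geq2$ and $1\leq V\leq n$, and define
\[
B=\min\bigl\{V,\sqrt{dV},(nV)^{1/4}\bigr\},\qquad
\Lambda=\frac{\log(4V)}{\log(4V^2/B^2)}.
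\]
There are constants $c,C,p>0$, depending only on $\kappa$, such that
\[
c\,\frac{B}{\Lambda^{p}}\cdot\frac{d}{\sqrt n}
~\leq~\mathcal E(n,d,V)~\leq~
C\min\{V,\,B+\log n\}\cdot\frac{d}{\sqrt n}.
\]
The lower bound is attained with exact gradients and a fixed schedule, on a
polyhedral function that is differentiable at every query point. The projection
is never active, and the bound holds at every point of the linear span of the
iterates.
\end{thm}

Since $\sqrt V\leq B\leq V$, we have $1\leq\Lambda\leq1+\log_4V$. If
$B\leq V^{1-\delta}$ with $0<\delta\leq\frac12$, then $\Lambda\leq1/(2\delta)$,
and the two bounds agree up to constants as soon as $B\geq\log n$.
Table~\ref{tab:regimes} lists the three regimes. The regret bound is essentially
exact in the first, and too pessimistic in the other two.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Budget & Regret bound & True worst case\\
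\midrule
$1\leq V\leq\min\{d,n^{1/3}\}$ & $V/\sqrt n$ & $V/\sqrt n$\\
$d\leq V\leq n/d^2$ & $V/\sqrt n$ & $\sqrt{dV/n}$\\
$\max\{n^{1/3},n/d^2\}\leq V\leq n$ & $V/\sqrt n$ & $(V/n)^{1/4}$\\
\bottomrule
\end{tabular}
\caption{The normalized error $\mathcal E/d$, up to logarithms. The trivial bound
is $2$.}
\label{tab:regimes}
\end{table}

Section~\ref{sec:upper} develops the upper bounds, one of which holds for
arbitrary full-matrix preconditioners. Section~\ref{sec:lower} describes the hard
instance, and Section~\ref{sec:examples} gives applications. All proofs not given
in the text are in the appendices.

\paragraph{Notation and Assumptions}
We write $x_*$ for a minimizer of $f$ on $\X$, $f_*=f(x_*)$ and
$\Delta_k=f(x_k)-f_*$. The samples $\xi_k$ are independent copies of $\xi$, and
$\nabla f(x):=\E_\xi\nabla f(x,\xi)$ is a subgradient of $f$ at $x$. The symbol
$\E_k$ is the expectation given everything that precedes the draw of $\xi_k$,
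which determines $x_k$ and $A_k$ but not $A_{k+1}$. For symmetric $A$ we put
$\langle x,y\rangle_A=x^TAy$ and $\|x\|_A^2=x^TAx$. The projection in
\eqref{eq:update} is taken in the $A_{k+1}$ norm, so for a box and a diagonal
matrix it is ordinary clipping. Constants in $\bigO(\cdot)$ depend only on
$\kappa$. All upper bounds are proved for
\[
\bar\Delta:=\frac1n\sum_{k=0}^{n-1}\E\Delta_k~\geq~\E[f(\bar x_n)-f_*].
\]

\section{Related Work}
\label{sec:related}
\citet{reddi} traced the failure of Adam on convex problems to increases of its
learning rates, and repaired it by enforcing monotonicity. In their examples the
rates jump on a constant fraction of the steps, which corresponds to the endpoint
$V\asymp n$. AdaBound \citep{luo} clips the rates to a band. \citet{savarese}
showed that it can be arbitrarily slow, and recovered $\bigO(\sqrt n)$ regret when
the band closes quickly. For smooth non-convex problems, \citet{chen} gave a bound
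that is linear in the $\ell_1$ oscillation of the learning rates. In the
variable-metric literature the usual hypothesis is
$A_{k+1}\preceq(1+\delta_k)A_k$ with summable $\delta_k$ \citep{combettes}. For
the class \eqref{eq:class}, the best earlier bound that we know is the one linear
in $V$, and we know of no lower bound that interpolates between the endpoints.

The recent FlexGrad method \citep{flexgrad} has non-monotone coordinate-wise
learning rates and an AdaGrad-type guarantee. That guarantee concerns a
dual-averaging update, in which the current rate multiplies the sum of all past
gradients, so it falls outside \eqref{eq:update}.

The closest precedent for our upper bounds is the work of \citet{alacaoglu}.
Building on \citet{davis}, they analyze AMSGrad on weakly convex problems through
a Moreau envelope taken in the current metric. Our Theorem~\ref{thm:quarter}
adapts their argument to oscillating metrics by tuning the envelope to the
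budget. Theorem~\ref{thm:sqrt} needs a different potential, which mixes envelopes
of all scales in the spirit of the method of mixtures \citep{robbins}. For the
lower bound, the use of cycles as counterexamples \citep[e.g.,][]{goujaud} and
interpolation by a maximum of tangent planes \citep[e.g.,][]{taylor} are
standard. To our knowledge the multi-stage construction is new.

\section{Improving on the Regret Bound}
\label{sec:upper}
In this section $\X$ may be any compact convex set and the $A_k$ any positive
definite matrices, unless we refer to \eqref{eq:class}. We add a deterministic
matrix $A_0$ for bookkeeping. Let $R,s>0$ be constants such that, for all
$0\leq k\leq n$, all $x,y\in\X$ and all $\xi$,
\begin{equation}\label{eq:Rs}
\|x-y\|_{A_k}^2\leq R,\qquad \|\nabla f(x,\xi)\|^2_{A_k^{-1}}\leq s.
\end{equation}
Non-expansiveness of the projection gives, for every $y\in\X$,
\begin{equation}\label{eq:onestep}
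\|x_{k+1}-y\|^2_{A_{k+1}}\leq\|x_k-y\|^2_{A_{k+1}}-2\langle g_k,x_k-y\rangle+s.
\end{equation}
Taking $y=x_*$ and summing yields the familiar inequality
\begin{equation}\label{eq:regret}
2n\bar\Delta\leq R+ns+\E\sum_{k=0}^{n-1}\|x_k-x_*\|^2_{A_{k+1}-A_k}.
\end{equation}
For the class \eqref{eq:class} we set $\gamma_{i,0}=\kappa$. The total decrease of
a numerator exceeds its total increase by at most $\kappa$, so
\begin{equation}\label{eq:values}
R=4\kappa d\sqrt n,\qquad s=\frac{\kappa d}{\sqrt n},\qquad
Q:=\E\sum_{i=1}^d\sum_{k=0}^{n-1}(A_{i,k+1}-A_{i,k})_+
\leq\kappa^2d(V+\kappa)\sqrt n.
\end{equation}
The last term of \eqref{eq:regret} is at most $4Q$. Hence
$\bar\Delta=\bigO(dV/\sqrt n)$ for $V\geq1$.

This argument charges each change of metric against the full distance to $x_*$.
With a fixed objective we may compare with a much closer point. For $\tau>0$
define the Moreau envelope
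\[
M_k(\tau)=\min_{y\in\X}\Bigl\{f(y)-f_*+\frac{1}{2\tau}\|x_k-y\|_{A_k}^2\Bigr\},
\]
let $y_k(\tau)$ be the minimizer, and put
\[
r_k(\tau)=\|x_k-y_k(\tau)\|_{A_k},\qquad
P_k(\tau)=\frac{f(x_k)-f(y_k(\tau))}{\tau}.
\]
The quantity $P_k$ measures the progress that a step makes on the envelope. It
also controls the error.

\begin{lem}\label{lem:envelope}
Under \eqref{eq:Rs}, for every $k$ and $\tau>0$, omitting both from the notation:
\begin{enumerate}[(a)]
\item $M$ is continuously differentiable in $\tau$, and
$0\leq-2M'=r^2/\tau^2\leq P\leq s$;
\item $\Delta\leq\tau P+\sqrt{RP}$;
\item $0\leq M\leq R/(2\tau)$ and $\Delta M\leq\frac32RP$.
\end{enumerate}
\end{lem}

Using the single scale $\tau=\sqrt{n/V}$ gives a bound on $\bar\Delta/d$ that is
free of the dimension.

\begin{thm}\label{thm:quarter}
Every rule in the class \eqref{eq:class} with $V\geq1$ satisfies
$\bar\Delta=\bigO\bigl(d\,(V/n)^{1/4}\bigr)$.
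\end{thm}

To reach a square-root dependence on the budget, three difficulties must be
overcome:
\begin{enumerate}[i)]
\item A change of metric effectively rescales $\tau$. The budget may be spent in
bursts, so no single scale suits the whole run.
\item The right scale at step $k$ depends on future bursts, which depend on future
noise. Choosing it in hindsight would bias the stochastic gradients.
\item The initial value of the envelope can be much larger than everything added
to it afterwards.
\end{enumerate}
We handle the first two with a soft maximum of $M_k(\tau)$ over a range of scales,
and the third by taking the logarithm of that soft maximum.

\begin{thm}\label{thm:sqrt}
Assume \eqref{eq:Rs}, and let $A_{k+1}\preceq(1+\delta_k)A_k$ for random variables
$\delta_k\geq0$ with $\E\sum_{k=0}^{n-1}\delta_k\leq W$. Then
\[
\bar\Delta\leq\frac{7R\log(n+1)}{n}+24s+15\sqrt{\frac{RsW}{n}}.
\]
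\end{thm}

Under the same hypotheses, \eqref{eq:regret} charges $RW/(2n)$ for the changes of
metric. For the class \eqref{eq:class} we can take
$\delta_k=\frac{\kappa}{\sqrt n}\sum_i(A_{i,k+1}-A_{i,k})_+$. Then
\eqref{eq:values} gives $W=\bigO(dV)$ and
\[
\bar\Delta=\bigO\Bigl(\bigl(\sqrt{dV}+\log(n+1)\bigr)\frac{d}{\sqrt n}\Bigr).
\]
Together with the regret bound and Theorem~\ref{thm:quarter}, this proves the
upper bound in Theorem~\ref{thm:main}.

\section{The Gearbox Construction}
\label{sec:lower}
The class \eqref{eq:class} grows with $\kappa$, so for the lower bound we may
assume $\kappa\leq2$. We put
\[
\eta=\frac1{\sqrt n},\qquad \lambda=\frac{\kappa-1}{\kappa+1}\leq\frac13,\qquad
p=\log_2\frac1\lambda.
\]

\subsection{Turning oscillation into drift}
Take two coordinates $a,b$, two signs $\sigma,\sigma'$ and a number $h>0$. Suppose
that the gradient is $h(\lambda\sigma'-\sigma,\ \lambda\sigma'+\sigma)$. With
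numerators $\kappa^{\sigma\sigma'}$ and $\kappa^{-\sigma\sigma'}$, the step is
\[
\eta h\,(\lambda\sigma'+\sigma,\ \lambda\sigma'-\sigma).
\]
The difference $a-b$ moves downhill, in direction $\sigma$, while the sum $a+b$
moves \emph{uphill}, in direction $\sigma'$. The numerators change only when one
of the signs does. If $\sigma$ alternates quickly and $\sigma'$ slowly, the pair
acts as a gear: it converts a fast oscillation of $a-b$ into a slow oscillation of
$a+b$, which can drive the difference of another pair.

Fast gears use much of the budget, so we can afford few of them. Slow gears are
cheap. We therefore let a few fast gears drive a larger number of slower ones, and
so on, until the last stage contains a constant fraction of all coordinates. That
stage holds the iterate in place on a slope. The first stage is driven by the
ordinary zigzag of the subgradient method across a kink, which needs no change of
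learning rate at all.

\subsection{The objective}
Fix $\epsilon>0$, a number of stages $J\geq1$, integer sizes
$1\leq m_1\leq\dots\leq m_J=m$, and integer half-periods $T_0\geq2$ and
$T_1,\dots,T_{J-1}\geq1$. The variables are $w\in\R^m$ and $a_j,b_j\in\R^{m_j}$ for
$1\leq j\leq J$. With $h_j=\lambda^{j-1}\epsilon\sqrt{m/m_j}$, define the linear
forms
\[
Y=\tfrac12\one^Tw,\qquad U_j=h_j\one^T(a_j-b_j),\qquad
S_j=\lambda h_j\one^T(a_j+b_j).
\]
Let $L=m\eta/4$ and
\begin{equation}\label{eq:F}
F=\underbrace{\max\{|Y|-U_1,\ U_1\}+(|Y|-L)_+}_{\text{driver}}
+\underbrace{\sum_{j=1}^{J-1}|S_j-U_{j+1}|}_{\text{links}}
+\underbrace{S_J}_{\text{slope}}.
\end{equation}
This function is convex and polyhedral. The driver and the links are non-negative,
so $F\geq S_J$. At the point $x'$ with $a_J=b_J=-\one$ and all other entries zero,
\begin{equation}\label{eq:gap}
F(x')=-2\lambda^Jm\epsilon.
\end{equation}
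It is therefore enough to keep the iterates in the hyperplane $S_J=0$.

\begin{lem}\label{lem:orbit}
Suppose that
\begin{equation}\label{eq:conditions}
h_1\leq\tfrac12,\qquad 16T_0\epsilon^2\leq1,\qquad
T_0h_1\leq\tfrac12\sqrt n,\qquad T_jh_j\leq\tfrac12\sqrt n\quad(1\leq j<J).
\end{equation}
Then all subgradients of $F$ have $\ell_\infty$ norm at most $1$. Moreover, there
are numerators in $[1/\kappa,\kappa]$ and subgradients $g_k\in\partial F(x_k)$ for
which the unprojected iterates from $x_0=0$ stay in the box, satisfy $S_J(x_k)=0$
for all $k$, and have
\[
\sum_i\sum_{k=1}^{n-1}(\gamma_{i,k+1}-\gamma_{i,k})_+
\leq3\sum_{j=1}^J\frac{m_jn}{T_{j-1}}.
\]
\end{lem}

The lemma selects particular subgradients at kinks. One extra coordinate removes
this freedom and makes each selected vector the unique gradient
(Appendix~\ref{app:finish}).

\subsection{Where the three regimes come from}
We explain the choice of parameters informally, ignoring constants and powers of
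$\lambda$. To lose a factor $B$ we need $\epsilon=B/\sqrt n$. The driver can
sustain a half-period of $T_0=1/\epsilon^2$, so the first stage switches $B^2$
times, and the budget allows it a fraction $\nu_1=V/B^2$ of the coordinates. Three
constraints follow.
\begin{enumerate}[i)]
\item The first stage must contain a coordinate, so $\nu_1\geq1/d$. This is
$B\leq\sqrt{dV}$.
\item Its gradients, of size $\epsilon/\sqrt{\nu_1}$, must be at most $1$. This is
$B\leq(nV)^{1/4}$.
\item A stage with a fraction $\nu_j$ of the coordinates must reverse
$B/\sqrt{\nu_j}$ times to stay in the box. The next stage can then have a fraction
$\nu_{j+1}=(V/B)\sqrt{\nu_j}$. These fractions grow to order one when $B\leq V$.
\end{enumerate}
The recursion needs $\log_2\Lambda+\bigO(1)$ stages. Each loses a factor
$\lambda$, which accounts for $\Lambda^{-p}$. The exact parameters are in
Appendix~\ref{app:params}.

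\section{Applications}
\label{sec:examples}
\paragraph{Two thresholds}
Theorem~\ref{thm:main} implies
\[
c'\,(V/n)^{1/2}\leq\mathcal E(n,d,V)/d\leq C'\,(V/n)^{1/4},
\]
with constants depending only on $\kappa$. For the left inequality, note that
either $B\leq V^{3/4}$, so that $\Lambda\leq2$ and $B\geq\sqrt V$ suffices, or
$B\Lambda^{-p}\geq V^{3/4}(1+\log_4V)^{-p}$. Thus the class has the rate
$\bigO(d/\sqrt n)$ if and only if $V=\bigO(1)$, which is the budget that GradaGrad
uses. Its normalized error tends to zero if and only if $V=o(n)$. The case $d=4$
also shows that the last term in Theorem~\ref{thm:sqrt} has the right order.

\paragraph{A two-sided numerator}
GradaGrad's signal $v_{i,k}=g_{i,k}^2-\rho g_{i,k}g_{i,k-1}$, with $\rho>0$ and
$g_{-1}=0$, can be used to move the numerator both ways. For $0<\mu\leq1$,
consider
\[
\gamma_{i,k+1}=\mathrm{clip}_{[1/\kappa,\kappa]}
\Bigl(\gamma_{i,k}\exp\Bigl(-\frac{\mu\,v_{i,k}}{1+\rho}\Bigr)\Bigr),
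\]
started from fixed values in the band. Theorem~\ref{thm:sqrt} applies with
$\delta_k=2\mu$ and gives $\bar\Delta/d=\bigO(\sqrt\mu+\log(n+1)/\sqrt n)$. The
regret bound has $\mu\sqrt n$ in place of $\sqrt\mu$, and says nothing once
$\mu\geq1/\sqrt n$.

\paragraph{Growing denominators}
The upper bound does not require the horizon to be known.

\begin{cor}\label{cor:anytime}
Let $A_{i,k}=\sqrt{\alpha_{i,k}}/\gamma_{i,k}$, with numerators as in
\eqref{eq:class}. Suppose that $\alpha_{i,k}$, which may also be chosen
adaptively, is non-decreasing in $k$ and satisfies
$k/\kappa\leq\alpha_{i,k}\leq\kappa k$. Then the upper bound of
Theorem~\ref{thm:main} still holds, with a larger $C$.
\end{cor}

\section{Discussion}
\label{sec:discussion}
The lower bound concerns the worst schedule with a given band and budget. It limits
every analysis that uses only those two properties, whatever inequalities for a
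fixed convex function it adds. It does not say that a particular rule with a large
budget must be slow, and it does not contradict GradaGrad's guarantee.

Two logarithmic gaps remain. The factor $\Lambda^p$ matters only in or near the
first regime, and the additive $\log n$ matters only when $B<\log n$. We do not
know whether either is necessary. Our lower bound is proved for frozen
denominators, and Corollary~\ref{cor:anytime} needs accumulators that grow
linearly. We have not determined the price for sparse accumulators, or for updates
with momentum.

\section*{Conclusion}
On a fixed convex objective, oscillating learning rates cost a factor
$\min\{V,\sqrt{dV},(nV)^{1/4}\}$ in the worst case, up to logarithms. The
iterate-distance term reflects a real loss for small budgets, so GradaGrad's
bounded budget cannot be enlarged for free. For large budgets that term overstates
the loss polynomially, and convergence survives nearly quadratically more
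oscillation than the regret bound permits.

\appendix
\section{Convergence Theory}

\subsection{Proof of Lemma~\ref{lem:envelope}}
Write $x=x_k$, $A=A_k$ and $y=y_k(\tau)$. The optimality condition for $y$ gives
\begin{equation}\label{eq:opt}
f(u)\geq f(y)+\frac1\tau\langle x-y,u-y\rangle_A\qquad\text{for all }u\in\X.
\end{equation}
Taking $u=x$ shows $r^2/\tau^2\leq P$. Also
$\tau P\leq\langle\nabla f(x),x-y\rangle\leq\sqrt s\,r\leq\tau\sqrt{sP}$, so
$P\leq s$. The minimizer is unique and $\X$ is compact, so by Danskin's theorem $M$
is continuously differentiable with $M'=-r^2/(2\tau^2)$. This proves (a).

Taking $u=x_*$ in \eqref{eq:opt} gives
$f(y)-f_*\leq\langle x-y,x-x_*\rangle_A/\tau-r^2/\tau$. Hence
\[
M\leq r\sqrt R/\tau\leq\sqrt{RP}.
\]
Since $\Delta=\tau P+f(y)-f_*\leq\tau P+M$, we obtain (b). Using $x_*$ as a
candidate in the definition of $M$ gives $M\leq R/(2\tau)$. Therefore
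$\Delta M\leq\tau PM+M^2\leq\frac12RP+RP$, which is (c). \qed

\medskip
Both remaining theorems use the random variable
\[
X_k(\tau)=\frac{s/2-\langle g_k,x_k-y_k(\tau)\rangle}{\tau}.
\]
The point $y_k(\tau)$ is determined before $\xi_k$ is drawn. Convexity and
Lemma~\ref{lem:envelope}(a) thus give
\begin{equation}\label{eq:X}
\E_kX_k(\tau)\leq\frac{s}{2\tau}-P_k(\tau),\qquad
\Bigl|X_k(\tau)-\frac s{2\tau}\Bigr|\leq\sqrt{sP_k(\tau)}\leq s.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:quarter}}
Fix $\tau=\sqrt{n/V}$ and write $y=y_k(\tau)$. Use $y$ as a candidate in
$M_{k+1}(\tau)$ and apply \eqref{eq:onestep}:
\[
M_{k+1}(\tau)\leq M_k(\tau)+X_k(\tau)+\frac1{2\tau}\|x_k-y\|^2_{A_{k+1}-A_k}.
\]
Let $u$ be $y$ with its $i$th entry replaced by $x_{i,k}$. This point lies in the
box, so \eqref{eq:opt} and the gradient bound give
\[
A_{i,k}(x_{i,k}-y_i)^2/\tau\leq f(u)-f(y)\leq|x_{i,k}-y_i|.
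\]
Hence $\|x_k-y\|_\infty\leq\kappa\tau/\sqrt n$. We take expectations and sum, using
\eqref{eq:values}, \eqref{eq:X}, $M_n\geq0$ and $M_0\leq\Delta_0\leq2d$:
\[
\sum_{k=0}^{n-1}\E P_k(\tau)\leq2d+\frac{ns}{2\tau}+\frac{\kappa^2\tau Q}{2n}
=\bigO(d\sqrt V).
\]
So the average $\bar P$ of the $\E P_k(\tau)$ is $\bigO(d\sqrt V/n)$. By
Lemma~\ref{lem:envelope}(b) and Jensen's inequality,
\[
\bar\Delta\leq\tau\bar P+\sqrt{R\bar P}
=\bigO\bigl(d/\sqrt n+d(V/n)^{1/4}\bigr).
\]
The second term dominates because $V\geq1$. \qed

\subsection{Proof of Theorem~\ref{thm:sqrt}}
Fix $T\geq1$, to be chosen later, and let $\theta=8s$. Define
\[
H_k(t)=\exp\bigl(M_k(t+1)/\theta\bigr),\qquad
\Psi_k=\theta\log\Bigl(\frac2{T^2}\int_0^TtH_k(t)\,dt\Bigr).
\]
Let $\pi_k$ be the probability measure on $[0,T]$ with density proportional to
$tH_k(t)$. We write $\pi_k(\cdot)$ for averages under it, with functions of $\tau$
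evaluated at $\tau=t+1$, and we put $\bar P_k=\pi_k(P_k)$. By Jensen's inequality,
$\exp(-\Psi_k/\theta)=\pi_k(1/H_k)\geq\exp(-\pi_k(M_k)/\theta)$. With
Lemma~\ref{lem:envelope}(c) this shows
\begin{equation}\label{eq:psirange}
0\leq\Psi_k\leq\pi_k(M_k)\leq R/2.
\end{equation}

\begin{lem}\label{lem:drift}
For $0\leq k<n$,
\[
\E_k\Psi_{k+1}\leq\Psi_k-\frac12\bar P_k+\frac{2s}T+18s\,\E_k\delta_k.
\]
\end{lem}
\begin{proof}
Write $\delta=\delta_k$ and $\tau=t+1$. Use $y_k(\tau)$ as a candidate in
$M_{k+1}((1+\delta)\tau)$. By \eqref{eq:onestep} and
$A_{k+1}\preceq(1+\delta)A_k$,
\[
M_{k+1}\bigl((1+\delta)\tau\bigr)\leq M_k(\tau)+\frac{X_k(\tau)}{1+\delta}
\leq M_k(\tau)+X_k(\tau)+s\delta,
\]
where the last step uses $X_k\geq-s$. The function $M_{k+1}$ is $s/2$-Lipschitz by
Lemma~\ref{lem:envelope}(a), so
\[
M_{k+1}\bigl((1+\delta)t+1\bigr)\leq M_k(\tau)+X_k(\tau)+\tfrac32s\delta.
\]
In the integral defining $\Psi_{k+1}$, substitute $(1+\delta)t$ for the variable of
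integration, and enlarge the resulting range $[0,T/(1+\delta)]$ to $[0,T]$. This
gives, on every sample path,
\begin{align*}
\Psi_{k+1}
&\leq\Psi_k+2\theta\log(1+\delta)+\tfrac32s\delta
 +\theta\log\pi_k\bigl(\exp(X_k/\theta)\bigr)\\
&\leq\Psi_k+18s\delta+\pi_k\bigl(X_k+X_k^2/\theta\bigr).
\end{align*}
Here we used $X_k\leq3s/2\leq\theta$, the bound $e^z\leq1+z+z^2$ for $z\leq1$, and
$\log z\leq z-1$. By \eqref{eq:X} and $\tau\geq1$ we have
$X_k^2\leq s^2/(2\tau)+2sP_k$, and so
$\E_k[X_k+X_k^2/\theta]\leq s/\tau-\frac34P_k$. The measure $\pi_k$ does not depend
on $\xi_k$. Therefore
\begin{equation}\label{eq:predrift}
\E_k\Psi_{k+1}\leq\Psi_k+18s\,\E_k\delta_k+s\,\pi_k(1/\tau)-\tfrac34\bar P_k.
\end{equation}
It remains to bound $\pi_k(1/\tau)$. By Lemma~\ref{lem:envelope}(a), $H_k$ is
non-increasing and $-H_k'\leq P_kH_k/(2\theta)$. Integrating by parts,
\[
\int_0^TH_k\,dt=TH_k(T)-\int_0^TtH_k'\,dt
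\leq\frac2T\int_0^TtH_k\,dt+\frac1{2\theta}\int_0^TtP_kH_k\,dt.
\]
Hence $s\,\pi_k(1/\tau)\leq s\,\pi_k(1/t)\leq2s/T+\bar P_k/16$. Substituting this
in \eqref{eq:predrift} proves the lemma.
\end{proof}

Let $a=R/(T+1)$. We average parts (c) and (b) of Lemma~\ref{lem:envelope} under
$\pi_k$, using \eqref{eq:psirange} and $\tau\leq T+1$:
\[
\Delta_k\Psi_k\leq\tfrac32R\bar P_k,\qquad
a\Delta_k\leq R\bar P_k+a\sqrt{R\bar P_k}\leq\tfrac32R\bar P_k+\tfrac12a^2.
\]
Adding these and dividing by $\Psi_k+a\geq a$ gives
\[
\Delta_k\leq\frac{3R\bar P_k}{\Psi_k+a}+\frac a2.
\]
By concavity of the logarithm and Lemma~\ref{lem:drift},
\[
\E_k\log(\Psi_{k+1}+a)\leq\log(\Psi_k+a)-\frac{\Delta_k-a/2}{6R}
+\frac{2s/T+18s\,\E_k\delta_k}{a}.
\]
We sum over $k$, using \eqref{eq:psirange} and $R/(Ta)=(T+1)/T\leq2$:
\[
\bar\Delta\leq\frac a2+\frac{6R}{n}\log\Bigl(1+\frac R{2a}\Bigr)+24s
+\frac{108RsW}{na}.
\]
As $T$ ranges over $[1,\infty)$, $a$ ranges over $(0,R/2]$. Let
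$a_*=R/(2n)+15\sqrt{RsW/n}$. If $a_*\leq R/2$, the choice $a=a_*$ gives
\[
\bar\Delta\leq\frac R{4n}+\frac{6R\log(n+1)}n+24s+(7.5+7.2)\sqrt{\frac{RsW}n},
\]
which implies the theorem. If $a_*>R/2$, then
$\Delta_k\leq\sqrt{Rs}\leq R/4+s\leq a_*/2+s$ for every $k$, which also implies
it. \qed

\subsection{Proof of Corollary~\ref{cor:anytime}}
For $N=1,2,4,\dots$ with $N\leq n$, consider the block of $N$ steps that uses
$A_N,\dots,A_{2N-1}$. If the last block is incomplete, complete it with the
learning rates frozen, which only adds non-negative terms $\Delta_k$. Within a
block, $A_{i,k}=\sqrt N/\tilde\gamma_{i,k}$ with
$\tilde\gamma_{i,k}=\gamma_{i,k}\sqrt{N/\alpha_{i,k}}$. These numerators lie in the
band with parameter $\kappa\sqrt{2\kappa}$. Since $\alpha_{i,k}$ is non-decreasing,
their increases are at most $\sqrt\kappa$ times those of $\gamma_{i,k}$.

The proofs of our three upper bounds allow a random starting point and do not use
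$V\leq n$. So the block contributes
\[
\bigO\Bigl(d\sqrt N\min\bigl\{V,\ \sqrt{dV}+\log(N+1),\ (NV)^{1/4}\bigr\}\Bigr)
=\bigO\bigl(d\sqrt N\min\{V,B+\log n\}\bigr)
\]
to $\sum_k\E\Delta_k$. The values $\sqrt N$ sum to $\bigO(\sqrt n)$. \qed

\section{Lower Bound Theory}

\subsection{Proof of Lemma~\ref{lem:orbit}}
The $h_j$ are decreasing. In \eqref{eq:F}, each of the forms $U_j,S_j$ enters with
slope at most $1$ in absolute value, and $Y$ with slope at most $2$. The entries of
any subgradient are thus bounded by $1$ on $w$, and by $(1+\lambda)h_j\leq1$ on
$a_j$ and $b_j$.

We now write down the trajectory, then the subgradients, and finally the numerators
that connect them.

\paragraph{The trajectory}
For $0\leq j<J$ define the square and triangular waves
\[
\sigma_j(k)=(-1)^{\lfloor k/T_j\rfloor},\qquad
\phi_j(k)=\sum_{l=0}^{k-1}\sigma_j(l)\in[0,T_j].
\]
For the last index set $\sigma_J\equiv1$ and $\phi_J\equiv0$. With
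$\ell=k\bmod2T_0$, let $\omega(k)=(-1)^{\ell-1}$ if $1\leq\ell\leq T_0-1$, and
$\omega(k)=0$ otherwise. Define $x_k$ by
\[
w=\tfrac\eta2\,\omega(k)\one,\qquad
a_j=\eta h_j\bigl(\lambda\phi_j(k)+\phi_{j-1}(k)\bigr)\one,\qquad
b_j=\eta h_j\bigl(\lambda\phi_j(k)-\phi_{j-1}(k)\bigr)\one.
\]
Then $x_0=0$. By \eqref{eq:conditions} and the monotonicity of the $h_j$, both
$\eta h_j\phi_j$ and $\eta h_j\phi_{j-1}$ lie in $[0,\frac12]$, so $x_k$ is in the
box. Since $m_jh_j^2=m\epsilon^2\lambda^{2j-2}$, at $x_k$ we have
\[
Y=L\omega(k),\qquad U_j=2\eta m\epsilon^2\lambda^{2j-2}\phi_{j-1}(k),\qquad
S_j=2\eta m\epsilon^2\lambda^{2j}\phi_j(k).
\]
Thus $S_j=U_{j+1}$ for $j<J$, and $S_J=0$. Also
$0\leq U_1\leq2\eta m\epsilon^2T_0\leq L/2$.

\paragraph{The subgradients}
Let $c_k=\omega(k)-\omega(k+1)$. We claim that $(c_k,-\sigma_0(k))$ is a subgradient
of the driver, viewed as a function of $(Y,U_1)$. There are three cases.
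\begin{itemize}
\item If $\ell=0$, then $Y=U_1=0$ and the first branch of the maximum is active.
The vector is $(-1,-1)$, a subgradient of $|Y|-U_1$ at this point, and $(|Y|-L)_+$
contributes zero.
\item If $1\leq\ell\leq T_0-1$, then $|Y|=L\geq2U_1$, so the first branch is active
and contributes $(\omega(k),-1)$. The term $(|Y|-L)_+$ is at its kink and may
contribute $0$ or $\omega(k)$ to the first entry. This covers both possible values
$c_k\in\{\omega(k),2\omega(k)\}$.
\item If $T_0\leq\ell<2T_0$, then $Y=0$ and $U_1\geq0$, so the second branch is
active. The vector is $(0,1)$.
\end{itemize}
Every link is at its kink, and we choose the slope $\sigma_j(k)$ for the $j$th. It
follows that
\[
g_k=c_k\nabla Y+\sum_{j=1}^J\bigl(\sigma_j(k)\nabla S_j
-\sigma_{j-1}(k)\nabla U_j\bigr)\in\partial F(x_k).
\]

\paragraph{The numerators}
Let $\chi_j=\sigma_{j-1}\sigma_j$, with all signs evaluated at $k$. Using
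$(1+\lambda)/(1-\lambda)=\kappa$, each row of the following table satisfies
$x_{i,k+1}-x_{i,k}=-\eta\gamma_{i,k+1}g_{i,k}$.
\[
\begin{array}{lccc}
\toprule
\text{Block} & g_{i,k} & (x_{i,k+1}-x_{i,k})/\eta & \gamma_{i,k+1}\\
\midrule
w & c_k/2 & -c_k/2 & 1\\
a_j,\ j<J & h_j(\lambda\sigma_j-\sigma_{j-1}) & h_j(\lambda\sigma_j+\sigma_{j-1})
 & \kappa^{\chi_j}\\
b_j,\ j<J & h_j(\lambda\sigma_j+\sigma_{j-1}) & h_j(\lambda\sigma_j-\sigma_{j-1})
 & \kappa^{-\chi_j}\\
a_J & h_J(\lambda-\sigma_{J-1}) & h_J\sigma_{J-1} & 1/(1-\lambda\chi_J)\\
b_J & h_J(\lambda+\sigma_{J-1}) & -h_J\sigma_{J-1} & 1/(1+\lambda\chi_J)\\
\bottomrule
\end{array}
\]
All numerators lie in $[1/\kappa,\kappa]$. Those of stage $j$ change only when
$\chi_j$ does, and then $m_j$ of them rise, each by at most
$\kappa-1/\kappa\leq\frac32$. For $1\leq j\leq J$, the sign $\sigma_{j-1}$ flips at
most $n/T_{j-1}$ times. A flip affects only stage $j$ and, if $j\geq2$, stage
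$j-1$. It therefore accounts for a total increase of at most $\frac32\cdot2m_j$.
Summing over $j$ completes the proof. \qed

\subsection{Choice of parameters}
\label{app:params}
Let $m=\max\{1,\lfloor d/8\rfloor\}$, so that $d/16\leq m\leq d/4$. Put
\[
\tilde B=\min\bigl\{V,\sqrt{mV},(nV)^{1/4}\bigr\},\qquad q=V/\tilde B\geq1.
\]
Then $B/4\leq\tilde B\leq B$ and $V\leq\tilde B^2\leq n$. Define
\[
\nu_j=\min\bigl\{1,\ 4q^2(4V)^{-2^{1-j}}\bigr\},
\]
and let $J$ be the first index with $\nu_J=1$. These numbers are non-decreasing and
satisfy
\[
\nu_1=V/\tilde B^2\geq1/m,\qquad
\nu_{j+1}=\min\{1,\,2q\sqrt{\nu_j}\}\quad(j<J).
\]
If $J\geq2$, then $\nu_{J-1}<1$ gives $2^{J-2}<\log(4V)/\log(4q^2)\leq\Lambda$. The
bound $2^{J-2}\leq\Lambda$ also holds for $J=1$. Hence
\begin{equation}\label{eq:loss}
\lambda^J\geq\lambda^2\Lambda^{-p}.
\end{equation}
Now choose
\[
\epsilon=\frac{\tilde B}{36\sqrt n},\qquad m_j=\lfloor\nu_jm\rfloor,\qquad
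T_0=\Bigl\lceil\frac{2n}{\tilde B^2}\Bigr\rceil,\qquad
T_j=\Bigl\lfloor\frac{\sqrt n}{2h_j}\Bigr\rfloor\quad(1\leq j<J).
\]

\paragraph{Dimension}
We have $\nu_{j+1}\geq2\nu_j$ whenever $j+1<J$, so $\sum_{j\leq J}\nu_j\leq3$. Thus
$F$ uses at most $7m$ coordinates, which is at most $d-1$ if $d\geq8$. If
$4\leq d<8$, then $m=1$, $\nu_1=1$ and $J=1$, so $F$ uses $3\leq d-1$ coordinates.

\paragraph{Conditions \eqref{eq:conditions}}
Since $\nu_jm\geq1$, we have $m_j\geq\max\{1,\nu_jm/2\}$, and so
\[
h_j\leq\lambda^{j-1}\epsilon\sqrt{2/\nu_j},\qquad
h_1\leq\frac{\sqrt2\,\tilde B^2}{36\sqrt{nV}}\leq\frac12.
\]
From $2\leq T_0\leq3n/\tilde B^2$ we get $16T_0\epsilon^2\leq48/36^2<1$ and
$T_0h_1\leq\frac{\sqrt2}{12}\sqrt{n/V}\leq\frac12\sqrt n$. The last condition holds
by the definition of $T_j$. Moreover $\sqrt n/(2h_j)\geq1$, so
$T_j\geq\max\{1,\sqrt n/(4h_j)\}$.

\paragraph{Budget}
For the first stage, $m_1n/T_0\leq\nu_1m\tilde B^2/2=mV/2$. For $1\leq j<J$,
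\[
\frac{m_{j+1}n}{T_j}\leq m\nu_{j+1}\cdot4h_j\sqrt n
\leq m\cdot2q\sqrt{\nu_j}\cdot4\lambda^{j-1}\frac{\tilde B}{36}\sqrt{\frac2{\nu_j}}
\leq\frac{\lambda^{j-1}}3\,mV.
\]
As $\lambda\leq\frac13$, these terms sum to at most $mV/2$. By
Lemma~\ref{lem:orbit}, the total increase of the numerators is at most
$3mV\leq dV$, as \eqref{eq:class} requires.

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}
\label{app:finish}
Let $x_k$ and $g_k$ be given by Lemma~\ref{lem:orbit} with the parameters above. Add
a coordinate $z$ with constant numerator $1$, and put $z_k=(1-\eta)^k$. Since
$n\geq2$, these are distinct points of $(0,1]$. Define
\[
f(x,z)=\max\Bigl\{F(x),\ \max_{0\leq l<n}\Bigl[F(x_l)+\langle g_l,x-x_l\rangle
+z_lz-\tfrac12z_l^2\Bigr]\Bigr\}.
\]
Any remaining coordinates do not enter $f$, start at zero and keep numerator $1$.
The function $f$ is convex and polyhedral, and its subgradients have $\ell_\infty$
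norm at most $1$.

Because $g_l\in\partial F(x_l)$, the $l$th affine piece is at most
$F(x)+\frac12z^2-\frac12(z-z_l)^2$, with equality when $x=x_l$. This has two
consequences. First,
\[
F(x)\leq f(x,z)\leq F(x)+\tfrac12z^2.
\]
Second, at $(x_k,z_k)$ with $k<n$, the $k$th piece is strictly larger than $F$ and
than every other piece. So $f$ is differentiable there, with gradient $(g_k,z_k)$.
By induction, the method started at $(0,1)$ with exact gradients visits exactly the
points $(x_k,z_k)$, and the projection is never active.

On the linear span of these points we have $S_J=0$, and therefore $f\geq F\geq0$. On
the other hand, $f_*\leq f(x',0)=-2\lambda^Jm\epsilon$ by \eqref{eq:gap}. Using
\eqref{eq:loss}, $m\geq d/16$ and $\tilde B\geq B/4$, every point of the span,
including $\bar x_n$, has error at least
\[
2\lambda^Jm\epsilon=\frac{\lambda^Jm\tilde B}{18\sqrt n}
\geq\frac{\lambda^2}{1152}\cdot\frac{B}{\Lambda^p}\cdot\frac d{\sqrt n}.
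\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
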